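# Counting the oscillations of the eigengaps in spectral ordering with partial supervision

Claude

*Autonomous unpublished manuscript*

**Abstract** Semi-supervised spectral ordering mixes the data Laplacian, with weight $c$, and a Laplacian built from an expert's ordering. We ask how often the benefit of supervision can be gained and lost as $c$ decreases from 1 to 0. We divide each eigengap by $c$, the factor with which noise in the data enters. For $n=N+1$ objects, we prove that the $k$th nontrivial eigengap, so rescaled, crosses any level at most $\min\{4k-1,\,4(N-k)-1,\,2N-2\}$ times, and that 0–1 data attain this number for all $1\le k<N$. The upper bound holds for every symmetric rank-one perturbation of a real symmetric matrix. The first rescaled gap and the speed of the power method satisfy more: once they have fallen and begun to recover, they never fall again. The rescaling is necessary, since the unscaled first gap can cross a level $2n-7$ times.

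**Keywords** Spectral ordering · Partial supervision · Eigengap · Rank-one perturbation · Chebyshev system · Alternating sign matrix

## 1 Introduction

In this paper we study how the stability of a spectral ordering depends on the amount of supervision. Spectral ordering arranges objects, such as fossil sites, by sorting the second eigenvector of a Laplacian matrix. Mavroeidis and Bingham [8] proposed to mix this matrix with a second one that encodes an ordering supplied by an expert. They proved that enough supervision opens the relevant eigengaps, and in their paleontological experiment the gaps grow as supervision is added. They also showed that an expert who disagrees with the data can first close a gap before reopening it.

This leaves open what the curve of an eigengap against supervision can look like in general. The expert's vector usually has a component along every eigenvector of the data, and each component might produce a dip of its own. The acceptable levels of supervision would then form a set that becomes more fragmented as the data set grows. We therefore ask: *how many times can an eigengap cross a given threshold?*

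When gaps are divided by the weight $c$ of the data, the answer for the $k$th nontrivial gap is exactly $4k-1$ for every $n\ge 2k+2$. In particular it does not grow with $n$. Our analysis has two practical consequences:

- The levels of supervision at which the $k$th rescaled gap meets a given threshold form at most $2k$ intervals.
- Increasing the supervision can make the ordering eigenvector more sensitive to noise in the data during at most one stretch. The same holds for slowing down the power method.

Neither statement assumes that the expert agrees with the data.

## 2 Semi-supervised spectral ordering

We recall the construction of [8]. Let $X$ be a nonnegative feature-by-object matrix with $n\ge3$ nonzero columns. Let $W=X^TX$, let $D$ be the diagonal matrix of row sums of $W$, and let $e$ be the all-ones vector. The matrix $L_{\rm data}=D^{-1/2}WD^{-1/2}$ is positive semi-definite. Its largest eigenvalue is 1, with unit eigenvector $v_0\propto D^{1/2}e$.

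An input ordering is a permutation vector $r$. Let $v_1$ be the unit vector proportional to $r-ae$, with $a$ chosen so that $v_1\perp v_0$. The output ordering sorts the second eigenvector of
$$L_{\rm semi}=cL_{\rm data}+(1-c)\left(v_0v_0^T+\tfrac12v_1v_1^T\right),\qquad 0<c<1 .$$
We denote the eigenvalues of $L_{\rm semi}$ by $1=\lambda_1\ge\dots\ge\lambda_n$.

Put $N=n-1$ and $t=(1-c)/(2c)$, so that $t$ increases with supervision and $1/c=1+2t$. If $A$ is the restriction of $L_{\rm data}$ to $v_0^\perp$, then $L_{\rm semi}$ restricts to $c(A+tv_1v_1^T)$.

For any real symmetric $N\times N$ matrix $A$ and unit vector $v$, let $\mu_1(t)\ge\dots\ge\mu_N(t)$ be the eigenvalues of $A+tvv^T$, and define
$$G_k(t)=\mu_k(t)-\mu_{k+1}(t),\qquad 1\le k\le N-1 .$$
For the pair $(A,v_1)$ above, $G_k=(\lambda_{k+1}-\lambda_{k+2})/c$. We call it the $k$th *rescaled eigengap*.

## 3 Semantics of the rescaled eigengaps

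The condition number used in [8] is $\kappa=1/\min\{\lambda_1-\lambda_2,\lambda_2-\lambda_3\}$. A perturbation $E$ of $L_{\rm data}$ enters $L_{\rm semi}$ as $cE$. Sensitivity to the data is therefore measured by $c\kappa$, and
$$\frac1{c\kappa}=\min\{1+2t-\mu_1(t),\,G_1(t)\}.\tag{1}$$
When the input ordering carries no uncertainty, (1) is proportional to the stability factor of [8]. The higher gaps $G_k$ play the same role for the span of the first $k+1$ eigenvectors, which is used in spectral clustering. Efficiency is governed by the ratio $\lambda_3/\lambda_2=\mu_2/\mu_1$, the convergence factor of the power method on $v_0^\perp$.

We use two notions of shape. A function $h$ *crosses the level $g$ $m$ times* if there are $t_0<\dots<t_m$ at which $h-g$ is nonzero with alternating signs. It *falls at most once* if there are no $t_1<t_2<t_3<t_4$ with
$$h(t_1)>h(t_2)<h(t_3)>h(t_4).\tag{2}$$
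Both patterns consist of finitely many strict inequalities, so they persist under small changes of $(A,v)$.

## 4 Elements of linear algebra and quadrature

Call $(A,v)$ *generic* if $A$ has simple eigenvalues and no eigenvector orthogonal to $v$. Generic pairs are dense. We first recall the standard facts about the secular equation.

**Theorem 4.1** (see [4]) *Let $(A,v)$ be generic, with eigenvalues $\alpha_1>\dots>\alpha_N$, and put $\alpha_0=+\infty$. Let $w_j$ be the squared component of $v$ along the $j$th eigenvector. Every pair $(A+tvv^T,v)$ is generic, each $\mu_j$ is smooth and strictly increasing, and $\mu_j'(0)=w_j$. For $t>0$,*
$$\alpha_j<\mu_j(t)<\alpha_{j-1},\qquad \sum_i\frac{w_i}{\mu_j(t)-\alpha_i}=\frac1t .$$

A *Pick function* will mean a nonconstant rational function
$$T(z)=a+bz+\sum_j\frac{\beta_j}{\nu_j-z},\qquad a\in\mathbb R,\quad b\ge0,\quad \beta_j>0,$$
with real poles $\nu_1>\nu_2>\cdots$. We call $\beta_j$ the *weight* of $\nu_j$. If $b>0$, we count $\infty$ as a pole of weight $b$.

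These are exactly the real rational functions that map the upper half-plane into itself [3]. Hence $-T(-z)$ and $1/(\tau-T)$, for real $\tau$, are again Pick functions. On the circle $\mathbb R\cup\{\infty\}$, the function $T$ increases from $-\infty$ to $+\infty$ between consecutive poles. Moreover,
$$T(x+1)-T(x)=\sum_{\text{poles }\nu}\operatorname{weight}(\nu)\,K(x,\nu),\tag{3}$$
where
$$K(x,\nu)=\frac1{(x-\nu)(x+1-\nu)},\qquad K(x,\infty)=1 .$$

If $b=1$, we associate with $T$ the *arrowhead matrix*
$$H=\begin{pmatrix}-a&y^T\\ y&\operatorname{diag}(\nu_j)\end{pmatrix},\qquad y_j=\sqrt{\beta_j}.$$
Taking a Schur complement shows that the eigenvalues of $H+te_1e_1^T$ are the solutions of $T(z)=t$. If $H$ has size $N$, the $j$th eigenvalue lies in $(\nu_j,\nu_{j-1})$, where $\nu_0=+\infty$ and $\nu_N=-\infty$.

An *alternating sign matrix* is a square matrix with entries $0,\pm1$ in which the nonzero entries of each row and column alternate in sign, beginning and ending with 1.

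**Theorem 4.2** (Izergin–Korepin formula [6], see [2, Chap. 7]) *There are numbers $\varepsilon_{ij}(B)\in\{0,1\}$, independent of the variables, such that*
$$\det[K(x_i,\nu_j)]_{i,j=1}^m=\prod_{i<j}(x_i-x_j)(\nu_j-\nu_i)\prod_{i,j}K(x_i,\nu_j)\sum_B\prod_{B_{ij}=0}\bigl(x_i-\nu_j+\varepsilon_{ij}(B)\bigr),$$
*where $B$ runs over the $m\times m$ alternating sign matrices.*

This form is the limit $h\to0$ of [9, Eq. (19)] with variables $1+hx_i$ and $-1-h\nu_j$ and with $q=1+h$.

Continuous functions $u_1,\dots,u_m$ on an interval form a *Chebyshev system* if $\det[u_i(s_j)]\ne0$ for all distinct $s_1,\dots,s_m$.

**Theorem 4.3** (Markov–Krein, see [7, Chap. II]) *Let $u_1,\dots,u_{2M}$ be a Chebyshev system on $[-1,1]$, and let $\sigma$ be a finite positive measure on $[-1,1]$ with infinite support. There is a positive measure consisting of exactly $M$ atoms, all in $(-1,1)$, that gives each $u_i$ the same integral as $\sigma$.*

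## 5 Theoretical analysis of the supervision curve

Put
$$C(N,k)=\min\{4k-1,\ 4(N-k)-1,\ 2N-2\}.$$
The results of this section are as follows:

- Theorem 5.1 shows that $G_1$, the stability measure (1) and the speed of the power method each fall at most once.
- Theorem 5.6, the main result, shows that $G_k$ crosses no level more than $C(N,k)$ times.
- Theorem 5.8 shows that 0–1 data attain $C(N,k)$.
- Theorem 5.9 shows that the unscaled gap $\lambda_2-\lambda_3$ admits no bound independent of $n$.

### 5.1 The first eigengap

**Theorem 5.1** *For every pair $(A,v)$, the gap $G_1$ falls at most once. For every data set and input ordering, so do $1/(c\kappa)$ and $1-\lambda_3/\lambda_2$, as functions of $t>0$.*

*Proof* For $h=G_1$ we may assume that $(A,v)$ is generic. It suffices to prove
$$h'(t_0)=0,\quad t>t_0,\quad h(t)\ge h(t_0)\quad\Longrightarrow\quad h'(t)>0.\tag{4}$$
Indeed, given (2), let $t_0$ minimize $h$ on $[t_1,t_3]$ and let $t$ maximize $h$ on $[t_0,t_4]$. Both points are interior, which contradicts (4).

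Apply Theorem 4.1 to $A+t_0vv^T$, and put
$$x=\mu_2(t),\qquad y=\mu_1(t),\qquad S(z)=\sum_j\frac{w_j}{(z-\alpha_j)^2}.$$
Differentiating the secular equation gives $\mu_j'(t)S(\mu_j(t))=(t-t_0)^{-2}$. We must therefore show that $S(x)>S(y)$.

The hypotheses of (4) say that $w_1=w_2$ and $x-\alpha_2\le y-\alpha_1$. Interlacing gives $0<\alpha_1-x<y-\alpha_2$, and $0<x-\alpha_j<y-\alpha_j$ for $j\ge2$. Compare the second term of $S(x)$ with the first of $S(y)$, the first with the second, and all other terms index by index. This yields $S(x)>S(y)$.

For the ratio we may assume that $(A,v)$ is generic with $A$ positive definite, and we take $h=\log\mu_1-\log\mu_2$. Now $h'(t_0)=0$ means $w_1/\alpha_1=w_2/\alpha_2$, and $h'(t)>0$ means $xS(x)>yS(y)$. Since
$$zS(z)=\sum_j\frac{w_j/\alpha_j}{4\sinh^2\left(\frac12(\log z-\log\alpha_j)\right)},$$
the same comparison, made in logarithmic coordinates, proves (4).

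Finally, $1+2t-\mu_1(t)$ is increasing by Weyl's inequality. If the minimum in (1) satisfied (2), it would thus equal $G_1$ at $t_2$ and $t_4$. Then $G_1$ would satisfy (2) as well. □

### 5.2 The upper bound for all eigengaps

We normalize the level to 1. By Theorem 4.1, each solution of $G_k(t)=1$ gives a point at which a Pick function satisfies $T(x+1)=T(x)$. We will show that $4k$ such points force at least $k$ poles beyond the largest $x+1$.

Let $Y\subset\mathbb R$ be a finite set of diameter less than 1. Define
$$\Lambda_Y=(\max Y,\ \min Y+1),\qquad \Omega_Y=(\mathbb R\cup\{\infty\})\setminus[\min Y,\ \max Y+1].$$
We order the arc $\Omega_Y$ by travelling to the right from $\max Y+1$, through $\infty$, to $\min Y$, and we write $\prec$ for this order. Thus $\nu\prec\infty$ means that $\nu$ is finite and larger than $\max Y+1$.

For $p\in\Lambda_Y$, a *$(Y,p)$-function* is a Pick function $T$ such that:

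- $p$ is a pole of weight 1;
- all other poles, called *outer poles*, lie in $\Omega_Y$;
- $T(x+1)=T(x)$ for all $x\in Y$.

These notions are invariant under translation.

**Lemma 5.2** *Let $\nu_1\prec\dots\prec\nu_r$ lie in $\Omega_Y$, with $r\ge1$, and let $a_1,\dots,a_r$ be nonzero. If $\sum_ja_jK(x,\nu_j)=0$ for all $x\in Y$, then the sequence $(a_j)$ changes sign at least $|Y|$ times.*

*Proof* Translate so that $0\in\Lambda_Y$, that is, $Y\subset(-1,0)$. The coordinate $s=-1/\nu$ maps $\Omega_Y$ increasingly onto an open interval $J\supset[-1,1]$. For $x\in Y$, both $1+sx$ and $1+s(x+1)$ are positive on $J$. Put
$$u_x(s)=\frac1{(1+sx)(1+s(x+1))}.$$
This equals $\nu^2K(x,\nu)$ for $s\neq0$, and $K(x,\infty)$ for $s=0$.

If column $j$ of an $m\times m$ alternating sign matrix $B$ has $q_j(B)$ entries equal to $-1$, then it has $m-1-2q_j(B)$ zeros. Theorem 4.2 therefore becomes
$$\det[u_{x_i}(s_j)]=\prod_{i<j}(x_i-x_j)(s_j-s_i)\prod_{i,j}u_{x_i}(s_j)\sum_B\prod_js_j^{2q_j(B)}\prod_{B_{ij}=0}\bigl(1+s_j(x_i+\varepsilon_{ij}(B))\bigr).\tag{5}$$
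By continuity this also holds when some $s_j=0$. Every term of the sum is nonnegative, and permutation matrices give positive terms. Hence, for fixed distinct $x_1,\dots,x_m\in Y$, the determinant has one strict sign for all $s_1<\dots<s_m$ in $J$.

Suppose that $(a_j)$ splits into $m\le|Y|$ consecutive blocks of constant sign. Choose $x_1,\dots,x_m\in Y$, and for each block form the column $\bigl(\sum_{j\in\text{block}}|a_j|K(x_i,\nu_j)\bigr)_i$. By hypothesis these columns are linearly dependent. By multilinearity, however, their determinant is a positive combination of determinants (5) of one strict sign. This is a contradiction. □

**Lemma 5.3** *Let $|Y|=2M$ and $p\in\Lambda_Y$. Up to an additive constant there is exactly one $(Y,p)$-function with exactly $M$ outer poles. These poles,*
$$\xi_1(Y,p)\prec\dots\prec\xi_M(Y,p),$$
*lie outside $[p-1,p+1]$. For each $j$, every $(Y,p)$-function has at least $j$ outer poles $\preceq\xi_j(Y,p)$.*

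*Proof* Take $p=0$. Since $K(x,l)=\frac1{x-l}-\frac1{x+1-l}$, the sum of $K(x,l)$ over all $l\in\mathbb Z$ telescopes to zero. Thus
$$-K(x,0)=\int u_x\,d\sigma,\qquad \sigma=\sum_{l\in\mathbb Z\setminus\{0\}}l^{-2}\delta_{-1/l}.$$
By (5), the functions $u_x$ with $x\in Y$ form a Chebyshev system on $[-1,1]$. Theorem 4.3 gives distinct $s_j\in(-1,1)$ and $\gamma_j>0$ with
$$K(x,0)+\sum_{j=1}^M\gamma_ju_x(s_j)=0\qquad(x\in Y).$$
By (3), this defines a $(Y,0)$-function $T^*$ with outer poles $\xi_j=-1/s_j$.

Let $T$ be any $(Y,0)$-function with $T-T^*$ nonconstant. Subtract identity (3) for $T^*$ from that for $T$. The pole at 0 cancels, so Lemma 5.2 gives at least $2M$ sign changes. Negative coefficients occur only at the $M$ points $\xi_j$. Hence $T$ has an outer pole before $\xi_1$, one between each two consecutive $\xi_j$, and one after $\xi_M$. This proves uniqueness and the last assertion. □

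We call $T^*$ the *minimal* $(Y,p)$-function. It remains to locate its poles.

**Lemma 5.4** *Let $Y,Y'\subset(p-1,p)$ each have $2M$ points, where $Y'$ is obtained from $Y$ by replacing one point with a smaller one. Then $\xi_j(Y,p)\prec\xi_j(Y',p)$ for all $j$.*

*Proof* Take $p=0$ and keep the notation of the previous proof. Over a common denominator, $K(z,0)+\sum_j\gamma_ju_z(s_j)$ has a numerator of degree at most $2M$ that vanishes on $Y$. So, for some constant $\Gamma$,
$$T^*(z+1)-T^*(z)=\frac{\Gamma\prod_{x\in Y}(z-x)}{z(z+1)}\prod_{j=1}^Mu_z(s_j).\tag{6}$$
Multiply by $z(z+1)$ and let $z$ tend to $0$ and to $-1$. The left side tends to 1 in both cases. It follows that $\Gamma>0$ and
$$\prod_{j=1}^M\frac{1+s_j}{1-s_j}=\prod_{x\in Y}\frac{-x}{1+x}.\tag{7}$$

The right side of (7) is strictly larger for $Y'$, so the two minimal functions have different sets of poles. The difference of their identities (3) vanishes on the $2M-1$ points of $Y\cap Y'$. By Lemma 5.2, the $2M$ outer poles are distinct and alternate. Thus either $s_j<s_j'$ for all $j$, or $s_j>s_j'$ for all $j$. Equation (7) excludes the second case. □

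Call $Y$ *symmetric* if $Y=-1-Y$. In that case the map $T(z)\mapsto-T(-z)$ sends $(Y,p)$-functions to $(Y,-p)$-functions and reverses the order of the outer poles. Uniqueness gives
$$\xi_j(Y,-p)=-\xi_{M+1-j}(Y,p).\tag{8}$$

**Lemma 5.5** *If $|Y|=4k$ and $p\in\Lambda_Y$, then $\xi_k(Y,p)\prec\infty$.*

*Proof* Replace the points of $Y$, one at a time, with those of an arithmetic progression in $(p-1,\min Y)$. By Lemma 5.4 this moves $\xi_k$ forward, so it suffices to treat the progression. After a translation we may therefore assume that $Y$ is symmetric, with $p\in\Lambda_Y$ arbitrary.

Let $M=2k$ and let $T$ be the minimal $(Y,p)$-function. Cut the circle at $\min Y$, and traverse first $[\min Y,\max Y+1]$ and then $\Omega_Y$. Along this path write $T=\tan\pi\theta$, with $\theta$ continuous and strictly increasing. The total increase of $\theta$ is $M+1$, the number of poles.

For $x\in Y$ we have $T(x+1)=T(x)$, and $p$ is the only pole between $x$ and $x+1$. Hence $\theta(x+1)=\theta(x)+1$. Consequently every $p'\in\Lambda_Y$ satisfies
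$$\theta(\max Y)<\theta(p')<\theta(\min Y)+1.\tag{9}$$

For $p'\ne p$, the poles of the Pick function $1/(T(p')-T)$ are the points where $\theta=\theta(p')+j$, for $0\le j\le M$. By (9), those with $j\ge1$ come after $\max Y+1$, so they lie in $\Omega_Y$. This function also takes equal values at $x$ and $x+1$ for each $x\in Y$. A positive multiple of it is therefore the minimal $(Y,p')$-function, and
$$\theta(\xi_j(Y,p'))=\theta(p')+j .$$
The same identity clearly holds for $p'=p$.

Take $p'=-p$. By (9), $|\theta(p)-\theta(-p)|<1$. Together with (8), this gives
$$\xi_k(Y,p)\prec\xi_{k+1}(Y,-p)=-\xi_k(Y,p).$$
A point of $\Omega_Y$ precedes its own negative only if it precedes $\infty$. □

**Theorem 5.6** *For every real symmetric $N\times N$ matrix $A$, unit vector $v$ and $1\le k\le N-1$, the gap $G_k$ crosses no level more than $C(N,k)$ times on $\mathbb R$. If $(A,v)$ is generic, $G_k$ takes no value more than $C(N,k)$ times.*

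*Proof* Crossings persist under perturbation, so it suffices to prove the second statement. By scaling, assume that the value is 1. Let $t_1,\dots,t_m$ be distinct solutions of $G_k(t)=1$. After subtracting a multiple of $vv^T$ from $A$, we may assume that they are all positive.

By Theorem 4.1, the set $Y=\{\mu_{k+1}(t_i)\}$ has $m$ points, and
$$\alpha_{k+1}<x<\alpha_k<x+1<\alpha_{k-1}\qquad(x\in Y).$$
The secular equation shows that
$$T(z)=\frac1{w_k}\sum_j\frac{w_j}{\alpha_j-z}$$
is a $(Y,\alpha_k)$-function. Exactly $k-1$ of its outer poles precede $\infty$, namely $\alpha_1,\dots,\alpha_{k-1}$. If $m=4k$, Lemmas 5.3 and 5.5 give at least $k$ such poles. So there are at most $4k-1$ solutions.

Replacing $(A,t)$ with $(-A,-t)$ exchanges $G_k$ and $G_{N-k}$, which gives the bound $4(N-k)-1$. Finally, $\sum_jw_jK(x,\alpha_j)$ vanishes on $Y$, and over a common denominator its numerator has degree $2N-2$. □

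In particular, the set $\{t:G_k(t)\ge g\}$ has at most $2k$ components. With $2k+1$ components, a level slightly below $g$ would be crossed $4k$ times.

### 5.3 Data that attain the bound

We first show that binary data can imitate any pair of small norm.

**Lemma 5.7** *Fix an input ordering of $n=N+1$ objects. Let $H$ be a symmetric $N\times N$ matrix with $\|H\|_2<1/(3n)$, and let $u$ be a unit vector. There is a sequence of 0–1 data matrices whose rescaled eigengaps converge, at each $t>0$, to the gaps of $(H,u)$.*

*Proof* Let $v_1$ be the input vector that results when all degrees are equal. Choose an isometry $Q:\mathbb R^N\to e^\perp$ with $Qu=v_1$, and set
$$W=ee^T+2nI+3nQHQ^T .$$
All row sums equal $3n$. The associated pair $(A,v_1)$ is therefore orthogonally equivalent to $(\frac23I+H,u)$, which has the same gaps as $(H,u)$.

The off-diagonal entries of $W$ lie in $(0,2)$ and its diagonal entries exceed $2n$. So $W$ is a limit of symmetric rational matrices that are entrywise positive and diagonally dominant. Scale one of these to an integer matrix $W'$. For each $i<j$, create $W'_{ij}$ features that occur exactly at objects $i$ and $j$. For each $i$, create $W'_{ii}-\sum_{j\ne i}W'_{ij}$ features that occur only at $i$. The resulting 0–1 matrix satisfies $X^TX=W'$. The claim follows because $L_{\rm semi}$ is continuous in $W$ and unchanged by scaling $W$. □

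**Theorem 5.8** *For every $n=N+1\ge3$, every $1\le k\le N-1$ and every input ordering, there is a 0–1 data matrix for which $G_k$ crosses some level $C(N,k)$ times on $t>0$.*

*Proof* It suffices to find a pair $(H,u)$ with this many crossings on $\mathbb R$. Replacing $H$ with $\epsilon(H-t_*uu^T)$, for large $t_*$ and then small $\epsilon>0$, moves the crossings to $t>0$ and makes Lemma 5.7 applicable. By the symmetry $k\leftrightarrow N-k$, assume that $N\ge2k$.

*Case $N=2k$.* Take a symmetric $Y\subset(-1,0)$ with $4k-2$ points, and let $T$ be the minimal $(Y,0)$-function. By (8), its middle outer pole is $\infty$. It thus has $k-1$ poles above 1, a pole at 0, and $k-1$ poles below $-1$. Divide $T$ by its weight at $\infty$, and take its arrowhead matrix $H$, of size $2k$, with $u=e_1$.

Let $x\in(-1,0)$ and $t=T(x)$. Then $\mu_{k+1}(t)=x$, while $x+1$ and $\mu_k(t)$ lie between the same two poles. Since $T$ increases there,
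$$\operatorname{sign}\bigl(G_k(t)-1\bigr)=-\operatorname{sign}\Phi(x),\qquad \Phi(x)=T(x+1)-T(x).\tag{10}$$
By (6), there are $z_0<\dots<z_{4k-2}$ in $(-1,0)$ at which $\Phi$ alternates in sign, with $\Phi(z_0)<0$. As $T$ increases on $(-1,0)$, this gives $4k-2$ crossings.

*Case $N=2k+1$.* Add $\eta/(\nu-z)$ to $T$, where $-1<\nu<z_0$ and $\eta>0$ is small enough to preserve the signs of $\Phi$ at all $z_i$. For the new arrowhead matrix, (10) holds on $(\nu,0)$. Now $\Phi(x)\to+\infty$ as $x\downarrow\nu$. This adds one crossing, for a total of $4k-1$.

*Case $N>2k+1$.* Take the direct sum of the last matrix with a diagonal matrix whose entries lie below all eigenvalues at the finitely many values of $t$ used, and extend $u$ by zeros. □

### 5.4 The unscaled eigengap

The gap $\lambda_2-\lambda_3=G_1(t)/(1+2t)$ differs from $G_1$ only by a monotone factor. Nevertheless, its number of crossings can grow with $n$.

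**Theorem 5.9** *For every $n\ge4$ and every input ordering, there is a 0–1 data matrix for which $\lambda_2-\lambda_3$ crosses some level $2n-7$ times on $0<c<1$.*

*Proof* Put $r=n-3$ and $\beta=1/(3n)$. For small $\delta>0$, let $H$ be the arrowhead matrix, of size $n-1$, of
$$T(z)=z+\frac{\beta z}{1-z}+\sum_{j=1}^r\frac{\delta^{2j-1/2}\,z}{z+\delta^{4j}} .$$
As $\delta\to0$, the matrix $H$ tends to $\begin{pmatrix}\beta&\sqrt\beta\\ \sqrt\beta&1\end{pmatrix}\oplus0$. For this limit and $u=e_1$, the top eigenvalue $1+\beta$ is simple, with
$$\mu_1'(0)=\frac{\beta}{1+\beta},\qquad \mu_1''(0)=\frac{2\beta}{(1+\beta)^3}>0 .$$
Let $\omega=\mu_1'(0)$ for $H$ itself. A simple eigenvalue depends smoothly on the matrix. Hence $R(t)=\mu_1(t)-\mu_1(0)-\omega t$ lies between two fixed positive multiples of $t^2$ for all small $\delta$ and $t$.

For $z\in[0,1)$ and $t=T(z)$ we have $\mu_2(t)=z$. Since $T(0)=0$,
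$$G_1(t)-G_1(0)-\omega t=R(t)-z.\tag{11}$$
For $1\le j\le r$, we evaluate this at two points:

- At $z=\delta^{4j}$ we have $t\ge\frac12\delta^{2j-1/2}$, so $t^2/z\to\infty$.
- At $z=\delta^{4j+2}$ every term of $T$ is $O(\delta^{2j+3/2})$, so $t^2/z\to0$.

All these values of $t$ are positive and tend to 0. For small $\delta$, (11) therefore alternates in sign at $2r$ points.

Now replace $H$ with $\epsilon H$, where $\epsilon=\omega/(2G_1(0))$. The line $G_1(0)+\omega t$ becomes $\frac\omega2(1+2t)$. For the new pair, $G_1(t)/(1+2t)$ thus crosses the level $\omega/2$ at least $2r-1=2n-7$ times. Finally, $\|\epsilon H\|_2\to\beta/(2+2\beta)<1/(3n)$, so Lemma 5.7 applies. □

When $\ell=\lambda_2(L_{\rm data})\ge\frac12$, such oscillations have limited depth. Weyl's inequality gives
$$\ell/3\le\max\{c\ell,(1-c)/2\}\le\lambda_2\le\ell .$$
So $\lambda_2-\lambda_3$ is within a factor 3 of $\ell(1-\lambda_3/\lambda_2)$, which falls at most once by Theorem 5.1.

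## 6 Related work

Mavroeidis and Bingham [8] bound the eigenvalues of $L_{\rm semi}$ at each fixed $c$. They compute the entire curve when $v_1$ is the second or the last eigenvector of the data. Our results concern the entire curve for arbitrary $v_1$. The classical theory of rank-one updates [4] supplies interlacing and the secular equation, from which the bound $2N-2$ follows by counting degrees. We know of no earlier bound on the number of crossings that is independent of the dimension.

The closest work is in adiabatic quantum computation, where one interpolates between a rank-one projector and a general Hamiltonian. Under conditions on the spectrum, Tulsi [10] estimates the first gap near its minimum. Braida et al. [1], also under a spectral condition, locate the minimum and bound the gap from below on both sides of it. They describe the two extreme eigenvalues as having a single avoided crossing.

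Theorem 5.1 gives that description an exact form, with no spectral condition, for the gap divided by the weight of the general Hamiltonian. Theorem 5.9 shows that this division cannot be omitted for general rank-one interpolations, and Theorem 5.6 treats all higher gaps. Han and Choi [5] derive bounds on adiabatic paths from the measure of the set where a gap is small, whereas we count crossings of its threshold.

Our tools have earlier sources. Simon [9] used the expansion of the Izergin–Korepin determinant over alternating sign matrices to study the total positivity of a related kernel. Lemma 5.2 uses the same expansion, and the even exponents in (5) let the poles lie on both sides of $Y$. The separation argument in Lemma 5.3 is the classical one for principal representations [7]. Lemma 5.4 is in the spirit of Markov's theorem on the monotonicity of quadrature nodes.

## 7 An example

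The full pattern allowed by Theorem 5.1 appears already for $N=3$. For $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus(-3)$ and $u=e_1$,
$$G_1(t)=\min\left\{3+\tfrac12\left(t+\sqrt{t^2+4}\right),\ \sqrt{t^2+4}\right\}.$$
As $t$ increases from $-\infty$, the gap rises from 3 to $10/3$ at $t=-8/3$, falls to 2 at $t=0$, and then rises without bound. Every level in $(3,10/3)$ is crossed three times. After shifting and scaling, Lemma 5.7 reproduces three crossings with 0–1 data on four objects. An initial gain from a little supervision can therefore be lost again with more.

## 8 Discussion

We have determined exactly how often each rescaled eigengap of the semi-supervised Laplacian can cross a threshold. The number is governed by the distance of the gap from the nearer end of the spectrum. For spectral ordering itself, once stability with respect to the data has declined and begun to recover, further supervision cannot reduce it. The same is true of the speed of the power method. These statements concern the conditioning and computation of the eigenvector, and they do not imply that the resulting ordering is closer to the true one.

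Two questions remain open for $k\ge2$. We have counted crossings of one level at a time, and we do not know whether, for generic pairs, $G_k$ has at most $4k-2$ turning points in total. We also do not know whether the ratio $\mu_{k+1}/\mu_k$ obeys the bound $4k-1$ for positive semi-definite $A$ and $t>0$. For $k=1$, Theorem 5.1 answers both questions affirmatively.

## References

1. Braida A, Chakraborty S, Chaudhuri A, Cunningham J, Menavlikar R, Novo L, Roland J (2024) Unstructured adiabatic quantum optimization: optimality with limitations. arXiv:2411.05736
2. Bressoud DM (1999) Proofs and confirmations: the story of the alternating sign matrix conjecture. Cambridge University Press, Cambridge
3. Donoghue WF (1974) Monotone matrix functions and analytic continuation. Springer, Berlin
4. Golub GH (1973) Some modified matrix eigenvalue problems. SIAM Rev 15(2):318–334
5. Han M, Choi S (2026) Bounds on adiabatic path geometry from the width class of the gap profile. arXiv:2609.39286
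6. Izergin AG (1987) Partition function of the six-vertex model in a finite volume. Sov Phys Dokl 32:878–879
7. Karlin S, Studden WJ (1966) Tchebycheff systems: with applications in analysis and statistics. Interscience, New York
8. Mavroeidis D, Bingham E (2010) Enhancing the stability and efficiency of spectral ordering with partial supervision and feature selection. Knowl Inf Syst 23:243–265
9. Simon T (2013) Total positivity of a Cauchy kernel. arXiv:1305.1173
10. Tulsi A (2008) Adiabatic quantum computation with a 1D projector Hamiltonian. arXiv:0806.0385
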